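\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nb}[1]{\left\Vert #1\right\Vert_{\mathcal B}}

\title{Sharp roughness thresholds for volatility functionals\\ under asynchronous Poisson sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\int_0^1g(\Sigma_t)\dd t$, where $g$ is smooth and not affine and $\Sigma$ is the spot covariance matrix of a continuous It\^o process. The components are observed without noise at exogenous Poisson times, possibly asynchronously, with known intensities of order $n$. The drift is bounded, and $\Sigma$ is any adapted process that is bounded, uniformly elliptic and $\alpha$-H\"older in $L^8$.

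If $g$ is affine in the asynchronously observed entries, as are quarticity, beta and correlation, the rate $n^{-1/2}$ is uniformly attainable if and only if $\alpha\ge1/3$. For every other $g$, such as the asymptotic variance of the SIML covariance estimator of two asynchronous assets, it is uniformly attainable if and only if $\alpha\ge2/5$. The minimax rates in the two cases are $n^{-3\alpha/(3\alpha+1)}$ for $1/6<\alpha<1/3$, and $(n^5\log^2n)^{-\alpha/(5\alpha+2)}$ for $1/5<\alpha<2/5$. Above the thresholds our estimator satisfies a centered stable central limit theorem.
\end{abstract}

\section{Introduction}

\subsection{The Problem}

Let
\[
X_t=X_0+\int_0^tb_s\dd s+\int_0^t\sigma_s\dd W_s,\qquad t\in[0,1],
\]
be a $J$-dimensional It\^o process on a filtered space $(\Omega,\F,(\F_t),\PP)$, driven by a Wiener process of any finite dimension, and put $\Sigma=\sigma\sigma^\top$. Fix $K>1$, and let $\mathcal K$ be the set of symmetric $J\times J$ matrices with eigenvalues in $[1/K,K]$. For $0<\alpha\le1$, the class $\mathcal C(\alpha)$ consists of all such processes, on any filtered space, for which
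\begin{equation}\label{class}
|b_t|\le K,\qquad\Sigma_t\in\mathcal K,\qquad\Vert\Sigma_t-\Sigma_s\Vert_8\le K|t-s|^\alpha .
\end{equation}
Here $\Vert\cdot\Vert_p$ is the norm of $L^p(\Omega)$, and $|\cdot|$ is the Euclidean norm of a vector or a matrix. There is no restriction on how the volatility depends on past prices.

The observation times come from a finite family $\Pi$ of independent homogeneous Poisson processes, which we call \emph{clocks}. The family is independent of $\F_1$. The component $X^j$ is observed at the points of one clock $\Pi^j$ of the family, whose intensity $n\lambda_j$ is known, with $\lambda_j>0$ fixed. Several components may share a clock. We call the entry $(j,j')$ \emph{synchronous} if $j$ and $j'$ have the same clock, and \emph{asynchronous} otherwise.

Our target is
\[
\Phi:=\int_0^1g(\Sigma_t)\dd t,
\]
where $g$ is $C^3$ on a neighborhood of $\mathcal K$ and is not affine on $\mathcal K$. We say that $g$ is of \emph{type I} if $g''(x)[y,y]=0$ for every $x\in\mathcal K$ and every symmetric $y$ whose synchronous entries vanish. Otherwise $g$ is of \emph{type II}.

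The quarticity $(x^{1,1})^2$, the beta $x^{1,2}/x^{1,1}$ and the correlation $x^{1,2}/\sqrt{x^{1,1}x^{2,2}}$ are of type I. So is every $g$ when there is only one clock. When $(1,2)$ is asynchronous, the residual variance $x^{2,2}-(x^{1,2})^2/x^{1,1}$ and $\log\det x$ are of type II.

We ask how rough the volatility may be if $\Phi$ is still to be estimated at the rate $n^{-1/2}$, and what the best rate is beyond that point.

\subsection{SIML method and volatility functionals}

For linear $g$ the rate $n^{-1/2}$ is attained by the estimator of Hayashi and Yoshida \cite{HY05,HY11}. Two spectral alternatives are the SIML method of Kunitomo and Sato \cite{KSK} and the Fourier method of Malliavin and Mancino \cite{MM}. Akahori, Namba and Watanabe \cite{ANW}, following Cl\'ement and Gloter \cite{ClGl}, treated the SIML estimator under general sampling without noise, including the regime of fast convergence.

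Their paper suggests our problem in two ways. First, the variance in the SIML limit theory is built from $\Sigma^{j,j}\Sigma^{j',j'}$ and $(\Sigma^{j,j'})^2$, so it is a functional of type II when $(j,j')$ is asynchronous. Second, their proof assumes bounds on the Malliavin derivatives of the coefficients, in order to decorrelate the coefficients from the fine fluctuations of the price. A similar assumption is made in \cite{Ok}. Such bounds fail in rough volatility models \cite{GJR}, and for a nonlinear functional the correlation in question is a source of bias.

For nonlinear $g$, Mykland and Zhang \cite{MZ} and Jacod and Rosenbaum \cite{JR} obtained the rate $n^{-1/2}$ from synchronous data when the volatility is an It\^o semimartingale. Li and Liu \cite{LL} allowed a long-memory component. The work closest to ours is that of Chen \cite{Chen}, who applies the Fourier method to functionals under asynchronous sampling. His central limit theorems require H\"older volatility with $\alpha>1/2$, and for asynchronous data they carry a bias at the rate $n^{-1/2}$. The minimax theory of rough volatility in \cite{CHLRS} concerns the parameters of a fractional model. We know of no published result giving the rate $n^{-1/2}$ for a nonlinear functional over a class like $\mathcal C(\alpha)$ with $\alpha<1/2$.

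\subsection{Random sampling as a substitute for Malliavin regularity}

Put
\begin{equation}\label{rate}
r_n:=\begin{cases}n^{-3\alpha/(3\alpha+1)}&\text{in type I},\\ (n^5\log^2n)^{-\alpha/(5\alpha+2)}&\text{in type II},\end{cases}
\end{equation}
and consider the range
\begin{equation}\label{range}
1/6<\alpha<1/2\ \text{ in type I},\qquad1/5<\alpha<1/2\ \text{ in type II}.
\end{equation}
In the setting above we prove the following.
\begin{enumerate}[{\bf(i)}]
\item ({\it the minimax rate}): Under \eqref{range}, the minimax rate in probability over $\mathcal C(\alpha)$ is $n^{-1/2}+r_n$.
\item ({\it the thresholds}): For $\alpha\in(0,1]$, the rate $n^{-1/2}$ is attainable uniformly over $\mathcal C(\alpha)$ if and only if $\alpha\ge1/3$ in type I, and $\alpha\ge2/5$ in type II.
\item ({\it the asymptotic normality}): If $\alpha>1/3$ in type I, or $\alpha\ge2/5$ in type II, an explicit estimator satisfies a centered stable central limit theorem at the rate $n^{-1/2}$, with a variance that can be estimated consistently.
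\end{enumerate}
In the range \eqref{range}, asynchronicity therefore has no effect on the rate for betas and correlations. For a residual variance it costs a power of $n$ when $\alpha<2/5$, although there are neither jumps nor noise.

The mechanism is as follows. To estimate a quadratic functional, one multiplies estimates of $\Sigma$ from two adjacent windows. The product is biased if the volatility in the second window reacts to the error made in the first. Under random sampling this error has two parts: its conditional mean given the path, and a remainder caused by the clocks. The volatility can react only to the first part. By using the rare observations that fall very close together, we make the first part as small as it would be on a grid much finer than $1/n$, at the cost of a larger remainder. For the lower bound we construct a volatility that reacts to the price at exactly this finer scale, so that its own fluctuations are almost invisible in the data.

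Several ingredients come from elsewhere. Correcting a pilot estimator to second order is classical \cite{BM,RLTV}, and close pairs of random design points are exploited in regression in \cite{RLTV,SGWH}. Hiding a signal by feedback is the idea of the inconspicuous insider \cite{Back}. For price models that cannot be distinguished on a grid see \cite{Brigo}, and for price-reactive lower bounds in models with jumps see \cite{Liu}. Hermite expansions of the $\chi^2$-distance are used, for instance, in \cite{CL}.

We do not determine the exact rate for $\alpha\le1/6$ in type I or for $\alpha\le1/5$ in type II, and we do not claim that the variance in (iii) is minimal. The lower bounds are uniform over $\mathcal C(\alpha)$ and do not exclude faster rates in particular models.

\subsection{Organization of the paper}

Section \ref{sec:up} constructs the estimator, and Section \ref{sec:low} shows that its rate cannot be improved. Each section first develops the estimates it needs and ends with its theorem. Two routine computations are left to the Appendices.

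We write $x\lesssim y$ if $x\le Cy$ for large $n$, where $C$ depends only on $\alpha,K,J,g$, the $\lambda_j$ and the order of any moment involved. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{Rate of convergence and asymptotic normality}\label{sec:up}

\subsection{Setting}

We assume \eqref{range}. The same scales serve for the upper and the lower bound:
\[
H:=\frac1{\lceil r_n^{-1/(2\alpha)}\rceil},\qquad k:=\lceil H^{-2\alpha}\rceil,\qquad h:=\frac Hk,\qquad\varepsilon:=nh .
\]
A window of length $H$ will be cut into $k$ \emph{cells} of length $h$, and $\varepsilon$ is the order of the probability that a cell contains an observation. Put $\Lambda:=\varepsilon$ in type I and $\Lambda:=\varepsilon^3\log^2(1/\varepsilon)$ in type II. Since $\varepsilon\asymp nH^{1+2\alpha}$, the definition \eqref{rate} gives
\begin{equation}\label{balance}
1/k\asymp H^{2\alpha}\asymp r_n,\qquad\varepsilon^2\Lambda\asymp H .
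\end{equation}
By \eqref{range} there is $c>0$ such that, for large $n$,
\begin{equation}\label{room}
\varepsilon\le n^{-c},\qquad nH=k\varepsilon\ge n^c,\qquad\text{and in type II}\quad k\varepsilon^2\ge n^c .
\end{equation}

We first remove the drift. The process $\sigma^\top\Sigma^{-1}b$ is bounded, so Girsanov's theorem gives an equivalent measure $\mathbf Q$ under which $X$ has no drift. The densities in both directions have second moments bounded in terms of $K$, and the clocks keep their law and their independence. By the Cauchy--Schwarz inequality, the H\"older bound in \eqref{class} holds in $L^4(\mathbf Q)$ with another constant, and $\PP(A)\lesssim\mathbf Q(A)^{1/2}$ for every event $A$. Uniform bounds in probability and stable convergence thus pass from $\mathbf Q$ to $\PP$. In this section we may therefore assume that
\[
b=0,\qquad\Vert\Sigma_t-\Sigma_s\Vert_4\lesssim|t-s|^\alpha .
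\]
Given $\Pi$, the process $X-X_0$ is then a martingale with bounded volatility.

Let $\G_t:=\F_t\vee\sigma(\Pi\cap[0,t])$. Let $\tau^j(t)$ be the last point of $\Pi^j$ in $[0,t]$, or $0$ if there is none, and put
\[
\varrho^{j,j'}(t):=t-\tau^j(\tau^{j'}(t)).
\]
The variable $n\varrho^{j,j'}(t)$ is stochastically dominated by a sum of two exponential variables with fixed means.

For an interval $T\subset[0,1]$, the Hayashi--Yoshida sum on $T$ is
\[
R^{j,j'}(T):=\sum_{I,I'}\Delta_IX^j\,\Delta_{I'}X^{j'}\,1_{\{|I\cap I'|>0\}} .
\]
Here $I$ and $I'$ run over the intervals between consecutive points of $\Pi^j\cap T$ and of $\Pi^{j'}\cap T$, respectively, and $\Delta_I$ is the increment over $I$. Let $U^{j,j'}(T)$ be the union of the sets $I\cap I'$. It\^o's formula gives
\begin{equation}\label{ito}
R^{j,j'}(T)-\int_{U^{j,j'}(T)}\Sigma^{j,j'}_t\dd t=\int_TY^{j,j'}_t\dd X^{j'}_t+\int_TY^{j',j}_t\dd X^j_t,
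\end{equation}
where $Y^{j,j'}_t$ is the increment of $X^j$ over a subinterval of $[t-\varrho^{j,j'}(t),t]\cap T$ determined by $\Pi$.

\begin{lemma}\label{HY}
Let $T=[s,s']$ and $p\ge2$. Conditionally on $\G_s$, the $L^p$ norm of \eqref{ito} is $\lesssim(|T|/n)^{1/2}$, and that of $|T\setminus U^{j,j'}(T)|$ is $\lesssim1/n$.
\end{lemma}

\begin{proof}
The variable $\varrho^{j,j'}(t)\wedge(t-s)$ depends only on $\Pi\cap(s,t]$. The Burkholder--Davis--Gundy (BDG) inequality, applied given $\Pi$, shows that $Y^{j,j'}_t$ has conditional $L^p$ norm $\lesssim n^{-1/2}$. A second application, with Minkowski's inequality, gives the first claim. The length of $T\setminus U^{j,j'}(T)$ is at most a sum of four exponential waiting times independent of $\G_s$.
\end{proof}

Let $p^{j,j'}(u):=\PP(u\in U^{j,j'}([0,H]))$, which is a known function, and define
\[
Z^{j,j'}(t):=\frac{R^{j,j'}([t+H,t+2H])}{\int_0^Hp^{j,j'}(u)\dd u},\qquad
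\Sigma_{[2]}^{j,j'}(t):=\frac{\int_0^Hp^{j,j'}(u)\Sigma^{j,j'}_{t+H+u}\dd u}{\int_0^Hp^{j,j'}(u)\dd u}.
\]
The denominator is $H-O(1/n)$. The difference of the numerators is \eqref{ito} plus the integral of $(1_{U^{j,j'}}-\E1_{U^{j,j'}})\Sigma^{j,j'}$. The first of these is centered given $\F_{t+H}\vee\sigma(\Pi)$, and the second given $\F_1\vee\G_{t+H}$. Hence Lemma \ref{HY} yields
\begin{equation}\label{Z}
\E[Z(t)-\Sigma_{[2]}(t)\mid\G_{t+H}]=0,\qquad\E[|Z(t)-\Sigma_{[2]}(t)|^2\mid\G_{t+H}]\lesssim\frac1{nH}.
\end{equation}

\subsection{Discussions on the sampling scheme}

We now build the estimate for the earlier window $(t,t+H]$. Let $C=(s,s+h]$ be a cell with $s>1/n$. For a synchronous entry, put
\[
P^{j,j'}(C):=\frac6{n^2\lambda_j^2h^3}\sum_{\substack{u<v\\u,v\in\Pi^j\cap C}}(X^j_v-X^j_u)(X^{j'}_v-X^{j'}_u).
\]

For an asynchronous entry we proceed as in the SIML method: we compute a trigonometric coefficient of each component separately, and multiply. Let $e(u):=\sqrt{2/h}\,\sin(\pi(u-s)/h)$ on $C$, and put
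\begin{gather*}
\omega^j(C):=\frac{1_{\{s-\tau^j(s)\le1/n\}}}{\mathcal N_j\,(s-\tau^j(s)+h)},\qquad
\mathcal N_j:=\int_0^{1/n}\frac{n\lambda_j\exp(-n\lambda_jx)}{x+h}\dd x\asymp n\log\frac1\varepsilon,\\
\Xi^j(C):=\frac{\omega^j(C)}{n\lambda_j}\sum_{u\in\Pi^j\cap C}e'(u)\big(X^j_{\tau^j(s)}-X^j_u\big),\qquad
P^{j,j'}(C):=\Xi^j(C)\,\Xi^{j'}(C).
\end{gather*}
The weight $\omega^j$ has mean one and favors cells that closely follow an observation. It is the source of the logarithm in \eqref{rate}.

Let $P(t)$ be the average of $P(C)$ over the $k$ cells of $(t,t+H]$, and let $\bar P(t):=\E[P(t)\mid\F_1]$. As $1/n\le H$, the statistic $P(t)$ uses only observations in $[t-H,t+H]$. In type I only the synchronous entries of $P$ will be used, and all statements about $P$ refer to those entries.

\begin{lemma}\label{fine}
There are probability measures $\nu^{j,j'}$ on $[0,H]$ for which the following hold, with $\Sigma^{j,j'}_{[1]}(t):=\int\Sigma^{j,j'}_{t+u}\,\nu^{j,j'}(\mathrm du)$.
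\begin{enumerate}[{\rm(i)}]
\item $\bar P(t)-\Sigma_{[1]}(t)$ is $\F_{t+H}$-measurable, is centered given $\G_t$, and has $L^4$ norm $\lesssim k^{-1/2}$.
\item $\big\Vert\,\E[|P(t)-\bar P(t)|^2\mid\F_1]\,\big\Vert_2\lesssim1/(nH\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\bar P(C):=\E[P(C)\mid\F_1]$. For a synchronous entry, Mecke's formula \cite[Chapter 4]{LP} gives
\[
\bar P^{j,j'}(C)=\frac6{h^3}\iint_{s<u<v<s+h}(X^j_v-X^j_u)(X^{j'}_v-X^{j'}_u)\dd u\dd v .
\]
Given $\F_s$, this has the same mean as $\int_C6h^{-3}(u-s)(s+h-u)\Sigma^{j,j'}_u\dd u$.

For an asynchronous entry, we use that $e$ vanishes at both ends of $C$. Mecke's formula and integration by parts give
\begin{equation}\label{Xi}
\E[\Xi^j(C)\mid\F_1\vee\G_s]=\omega^j(C)\int_Ce\dd X^j .
\end{equation}
The two clocks are independent, so $\bar P^{j,j'}(C)=\int_Ce\dd X^j\int_Ce\dd X^{j'}$. Given $\F_s$, this has the same mean as $\int_Ce(u)^2\Sigma_u^{j,j'}\dd u$.

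In both cases the weight on $\Sigma^{j,j'}$ is a probability density on $C$, and averaging these densities over the cells defines $\nu^{j,j'}$. Then $\bar P(t)-\Sigma_{[1]}(t)$ is an average of $k$ martingale differences bounded in $L^4$, and (i) follows from the BDG inequality.

(ii) Let $\#_j$ be the number of points of $\Pi^j$ in $C$. By independence and Minkowski's inequality,
\begin{equation}\label{mink}
\big\Vert\,\E[P^{j,j'}(C)^2\mid\F_1]\,\big\Vert_2\le\E\Big[\E[P^{j,j'}(C)^4\mid\Pi]^{1/2}\Big].
\end{equation}
For a synchronous entry the right side is $\lesssim\varepsilon^{-4}\E[\#_j^2(\#_j-1)^2]\lesssim\varepsilon^{-2}$. The cells are independent given $\F_1$, so we obtain the bound $1/(k\varepsilon^2)\lesssim1/(nH\Lambda)$.

For an asynchronous entry,
\[
\E[\Xi^j(C)^8\mid\Pi]^{1/4}\lesssim\frac{\omega^j(C)^2\,(s-\tau^j(s)+h)\,\#_j^2}{n^2h^3}.
\]
The mean of the right side is $\lesssim\varepsilon/(\mathcal N_jn^2h^3)\asymp1/(\varepsilon^2\log(1/\varepsilon))$. By the Cauchy--Schwarz inequality and the independence of the clocks, \eqref{mink} is $\lesssim1/(\varepsilon\Lambda)$. Now write, for each cell,
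\[
P^{j,j'}-\bar P^{j,j'}=(P^{j,j'}-\omega^j\omega^{j'}\bar P^{j,j'})+(\omega^j\omega^{j'}-1)\bar P^{j,j'} .
\]
By \eqref{Xi}, the first terms are martingale differences along the cells, given $\F_1$. They contribute $\lesssim1/(k\varepsilon\Lambda)=1/(nH\Lambda)$. Given $\F_1$, the second terms are centered, and they are independent for cells whose indices differ by more than $1/\varepsilon$. Since $\E[(\omega^j)^2]\lesssim1/\varepsilon$, they contribute $\lesssim1/(k\varepsilon^3)$, which is smaller.
\end{proof}

\subsection{Discussions on the residues}

Let $\ell:=1/\lceil n^{1/(2\alpha+1)}\rceil$ and $T_m:=[m\ell,(m+1)\ell]$. Sums over $m$ in this section run from $1$ to $1/\ell-1$. We have $(H/\ell)^{1+2\alpha}\asymp\varepsilon\to0$, and so
\begin{equation}\label{order}
1/k\lesssim\ell^{2\alpha}\asymp1/(n\ell)\lesssim1/(nH).
\end{equation}
The pilot $S_m$ is the point of the convex set $\mathcal K$ nearest to $R(T_{m-1})/\ell$. It is $\G_{m\ell}$-measurable, and Lemma \ref{HY} gives
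\begin{equation}\label{pilot}
\Vert\Sigma_t-S_m\Vert_4\lesssim\ell^\alpha,\qquad t\in T_m .
\end{equation}

Let $x_{\rm s}$ be the matrix $x$ with its asynchronous entries set to zero, and put
\[
A_m[x,y]:=\begin{cases}\frac12g''(S_m)[x_{\rm s},\,2y-y_{\rm s}]&\text{in type I},\\[2pt] \frac12g''(S_m)[x,y]&\text{in type II}.\end{cases}
\]
In both cases $A_m[x,x]=\frac12g''(S_m)[x,x]$. In type I the first argument enters only through its synchronous entries, which explains the better rate. Let $(\partial_{j,j'}g)$ be the symmetric gradient matrix of $g$, and let $T_m':=[m\ell+H,(m+1)\ell-2H]$. Our estimator is
\begin{equation}\label{est}
\begin{split}
\widehat\Phi_n:=\sum_m\Big\{&\ell g(S_m)+\sum_{j,j'}\partial_{j,j'}g(S_m)\big(R^{j,j'}(T_m)-|U^{j,j'}(T_m)|\,S_m^{j,j'}\big)\\
&+\int_{T'_m}A_m[P(t)-S_m,\,Z(t)-S_m]\dd t\Big\}.
\end{split}
\end{equation}

\begin{lemma}\label{quad}
We have
\[
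\Big\Vert\sum_m\Big(\int_{T'_m}A_m[P(t)-S_m,Z(t)-S_m]\dd t-\int_{T_m}A_m[\Sigma_t-S_m,\Sigma_t-S_m]\dd t\Big)\Big\Vert_1\lesssim r_n .
\]
\end{lemma}

\begin{proof}
For $t\in T'_m$, split the first integrand into
\begin{align*}
E_1&:=A_m[P-S_m,\,Z-\Sigma_{[2]}],&E_2&:=A_m[P-\bar P,\,\Sigma_{[2]}-S_m],\\
E_3&:=A_m[\bar P-\Sigma_{[1]},\,\Sigma_t-S_m],&E_4&:=A_m[\bar P-\Sigma_{[1]},\,\Sigma_{[2]}-\Sigma_t],\\
E_5&:=A_m[\Sigma_{[1]}-S_m,\,\Sigma_{[2]}-S_m].
\end{align*}

The terms $E_1(t)$, $E_2(t)$ and $E_3(t)$ are centered given $\G_{t+H}$, $\F_1\vee\G_{t-H}$ and $\G_t$, respectively. All three are $\G_{t+2H}$-measurable. Hence each of these processes is uncorrelated at lags greater than $3H$. By \eqref{Z}, Lemma \ref{fine}, \eqref{order} and \eqref{pilot},
\[
\E E_1^2\lesssim\frac{\E|P-S_m|^2}{nH}\lesssim\frac1{(nH)^2\Lambda},\qquad
\E E_2^2\lesssim\frac{\ell^{2\alpha}}{nH\Lambda},\qquad\E E_3^2\lesssim\frac{\ell^{2\alpha}}k,
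\]
and the first bound dominates the other two. So the integral of $E_1+E_2+E_3$ over $\bigcup_mT'_m$ has second moment
\[
\lesssim\frac H{(nH)^2\Lambda}=\frac1{k^2}\cdot\frac H{\varepsilon^2\Lambda}\asymp r_n^2
\]
by \eqref{balance}. Next, $\Vert E_4\Vert_1\lesssim k^{-1/2}H^\alpha\asymp r_n$. This is the term through which the volatility can react to the error.

It remains to treat $E_5$, where $A_m$ need not be symmetric. Let $x$ and $y$ be entries of $(\Sigma-S_m)1_{T_m}$, regarded as functions on $\mathbb R$. By \eqref{pilot} and $2\alpha<1$, for every $u\in\mathbb R$,
\begin{equation}\label{modulus}
\E\int|x(t+u)-x(t)|^2\dd t\lesssim\ell|u|^{2\alpha}+(|u|\wedge\ell)\,\ell^{2\alpha}\lesssim\ell|u|^{2\alpha},
\end{equation}
and the same holds for $y$. The bounded function $\Gamma(u):=\int x(t)(y(t+u)-y(t))\dd t$ satisfies
\[
2\Gamma(u)-\Gamma(2u)=\int(x(t)-x(t-u))(y(t+u)-y(t))\dd t .
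\]
Since $\Gamma(u)=\sum_{i\ge0}2^{-i-1}(2\Gamma(2^iu)-\Gamma(2^{i+1}u))$, it follows from \eqref{modulus} that $\Vert\Gamma(u)\Vert_1\lesssim\ell|u|^{2\alpha}$. Thus, for $u,u'\in[0,2H]$,
\[
\Big\Vert\int_{T_m'}x(t+u)y(t+u')\dd t-\int_{T_m}x(t)y(t)\dd t\Big\Vert_1\lesssim H\ell^{2\alpha}+\Vert\Gamma(u'-u)\Vert_1\lesssim\ell H^{2\alpha}.
\]
We average this over $u$ and $u'$ with the probability measures defining $\Sigma_{[1]}$ and $\Sigma_{[2]}$. The coefficients of $A_m$ are bounded, so summing over the entries and over $m$ completes the proof.
\end{proof}

The remaining part of the error is the martingale
\[
M_n:=\sum_m\sum_{j,j'}\partial_{j,j'}g(S_m)\Big(R^{j,j'}(T_m)-\int_{U^{j,j'}(T_m)}\Sigma_t^{j,j'}\dd t\Big).
\]
Let $\gamma^{j,j',l,l'}$ be the mean of $\varrho^{j,j'}(0)\wedge\varrho^{l,l'}(0)$ when $n=1$ and the clocks run on the whole real line. Put
\[
v(x):=4\sum_{j,j',l,l'}\gamma^{j,j',l,l'}\,\partial_{j,j'}g(x)\,\partial_{l,l'}g(x)\,x^{j,l}x^{j',l'} .
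\]

\begin{proposition}\label{mart}
The sequence $\sqrt nM_n$ converges $\F_1$-stably in law to $\int_0^1v(\Sigma_t)^{1/2}\dd W^*_t$, where $W^*$ is a Brownian motion independent of $\F_1$.
\end{proposition}

This is a weighted form of the limit theorem of Hayashi and Yoshida \cite{HY11}. Section \ref{app:mart} gives a proof under our assumptions.

\subsection{Statement and a proof}

\begin{theorem}[Upper bound and asymptotic normality]\label{upper}
Assume \eqref{range}, and define $\widehat\Phi_n$ by \eqref{est}.
\begin{enumerate}[{\rm(i)}]
\item We have
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{X\in\mathcal C(\alpha)}\PP\big(|\widehat\Phi_n-\Phi|>A(n^{-1/2}+r_n)\big)=0 .
\]
\item Suppose further that $\alpha>1/3$ in type I, or $\alpha\ge2/5$ in type II. Then, for each $X\in\mathcal C(\alpha)$,
\[
\sqrt n\,(\widehat\Phi_n-\Phi)\to\int_0^1v(\Sigma_t)^{1/2}\dd W^*_t
\]
$\F_1$-stably in law, and $\ell\sum_mv(S_m)\to\int_0^1v(\Sigma_t)\dd t$ in probability.
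\end{enumerate}
\end{theorem}

\begin{proof}
Expand $g(\Sigma_t)$ to second order around $S_m$ on $T_m$. By \eqref{pilot}, the total remainder is $\lesssim\ell^{3\alpha}$ in $L^1$. Omitting $T_0$ costs $O(\ell)$.

The linear term of \eqref{est} differs from that of the expansion by $M_n$ and by integrals of $\Sigma^{j,j'}-S_m^{j,j'}$ over the sets $T_m\setminus U^{j,j'}(T_m)$. Each such set is independent of $(\Sigma,S_m)$. So these integrals add up to $O(\ell^\alpha/(n\ell))=O(\ell^{3\alpha})$ in $L^1$.

Lemma \ref{quad} handles the quadratic term. As $\ell^{3\alpha}\asymp n^{-3\alpha/(2\alpha+1)}\lesssim r_n$, we obtain
\[
\Vert\widehat\Phi_n-\Phi-M_n\Vert_1\lesssim r_n+\ell .
\]
Here $\ell=o(n^{-1/2})$, and $\Vert M_n\Vert_2\lesssim n^{-1/2}$ by Lemma \ref{HY} and the orthogonality of the summands in $m$. This proves (i).

Under the assumptions of (ii) we have $r_n=o(n^{-1/2})$. In particular, $r_n=n^{-1/2}(\log n)^{-1/5}$ at $\alpha=2/5$ in type II. The limit theorem follows from Proposition \ref{mart}, and the last claim from \eqref{pilot}.
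\end{proof}

\section{Optimality of the rates}\label{sec:low}

\subsection{Discussions on a least favorable volatility}

We keep \eqref{range} and the scales $H,k,h,\varepsilon,\Lambda$. Choose $\Sigma_*$ in the interior of $\mathcal K$ and a symmetric matrix $B$ such that
\[
g''(\Sigma_*)[B,B]\ne0,\qquad\operatorname{tr}B^2=2 .
\]
In type II we choose $B$ with vanishing synchronous entries.

A hidden fluctuation of $\Sigma$ in the direction $B$ makes products of returns positively autocorrelated. We shall cancel this autocorrelation by letting the volatility move against past products of returns.

Let $W,W',W''$ be independent $J$-dimensional Wiener processes. Divide $[0,1]$ into $1/H$ \emph{blocks} of length $H$. We describe a scalar process $\delta$ on the block $[0,H]$; the construction is repeated independently on the other blocks. For $1\le i\le k$, put
\[
C_i:=((i-1)h,ih],\qquad\xi_i:=h^{-1/2}\Delta_{C_i}W,\qquad\eta_i:=\tfrac12(\xi_i\cdot B\xi_i-\operatorname{tr}B).
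\]
Let $\eta_0$ be an independent standard normal variable, measurable at time $0$. The $\eta_i$ are independent, with mean zero and variance one.

Let $\varphi_0\equiv1$. For $i\ge1$, let $\varphi_i$ equal $0$ before $ih$ and $1$ after $(i+1)h$, and be linear in between. Put $\psi(t):=\sin(\pi t/H)/(2\sqrt k)$, and define
\begin{equation}\label{delta}
\beta_0:=1,\qquad\beta_i:=-\psi(ih)\sum_{l<i}\beta_l^2,\qquad\delta_t:=\psi(t)\sum_{i=0}^k\beta_i\varphi_i(t)\eta_i .
\end{equation}
By induction, $\beta_i^2\le1/k$ for $1\le i\le k$, and $\sum_{i=0}^k\beta_i^2\le2$. The process $\delta$ is continuous and adapted, and it vanishes at the ends of each block.

Let $\tilde\delta$ be $\delta$ clipped at $\pm k^{-1/2}\log^2n$. The sum defining $\delta_t/\psi(t)$ is a convex combination of two partial sums $\sum_{l\le i}\beta_l\eta_l$. These are Gaussian polynomials of degree at most two with second moment at most $2$, so they have uniformly exponential tails \cite[Chapter 6]{Jan}. A union bound gives
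\begin{equation}\label{clip}
\PP(\tilde\delta\not\equiv\delta\text{ on }[0,1])=O(n^{-A})\qquad\text{for every }A .
\end{equation}

For a small constant $c_0>0$, our alternative model is
\begin{equation}\label{alt}
X:=\sqrt{c_0}\,(W+X')+(\Sigma_*-2c_0\mathrm{Id})^{1/2}W'',\qquad X'_t:=\int_0^t(\mathrm{Id}+\tilde\delta_sB)^{1/2}\dd W'_s .
\end{equation}
Its spot covariance is $\Sigma_*+c_0\tilde\delta_tB$. The null model is the same with $\tilde\delta\equiv0$. We write $\PP_1$ and $\PP_0$ for the two models. Note that $\delta$ is driven by $W$ but multiplies $W'$. This is what will make the likelihood computable.

\begin{lemma}\label{sep}
If $c_0$ is small and $n$ is large, both models belong to $\mathcal C(\alpha)$. Moreover, there is $c_1>0$ such that $\PP_1(|\Phi-g(\Sigma_*)|>2c_1r_n)\to1$.
\end{lemma}

\begin{proof}
For $s,t$ in one block, $\sum_i\beta_i^2(\varphi_i(t)-\varphi_i(s))^2\le|t-s|/(kh)=|t-s|/H$. All moments of a Gaussian polynomial of degree two are comparable, so
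\[
\Vert\delta_t-\delta_s\Vert_8\lesssim k^{-1/2}(|t-s|/H)^{1/2}\le|t-s|^\alpha .
\]
The bound extends to all $s,t$ because $\delta$ vanishes at the ends of the blocks, and clipping preserves it. Since $\sup|\tilde\delta|\to0$, the first claim follows.

By the independence of the blocks, $\Vert\int_0^1\delta_t\dd t\Vert_2\lesssim(H/k)^{1/2}=o(1/k)$. The variable $\int_0^1\delta_t^2\dd t$ has mean at least $1/(8k)$ and variance $\lesssim H/k^2$. Also $\E\int_0^1|\delta_t|^3\dd t\lesssim k^{-3/2}$. The second claim follows from Taylor's formula, \eqref{clip} and $1/k\asymp r_n$.
\end{proof}

\subsection{Discussions on the likelihood}

Let $\mathcal E$ be the event on which both of the following hold:
\begin{itemize}
\item every block contains at most $2nH\sum_j\lambda_j$ observation times;
\item every subinterval of $[0,1]$ of length $n^{-1}\log^2n$ contains a point of each clock, and at most $\log^3n$ points in all.
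\end{itemize}
By \eqref{room} and the Poisson tail bounds, $\PP(\mathcal E)\to1$. In this subsection we condition on a value of $\Pi$ in $\mathcal E$ and work on the block $[0,H]$.

The points of $\Pi^j$ cut the block into intervals $I$, including the two at its ends. Let $N$ be the number of pairs $(j,I)$, so that $N\lesssim nH=k\varepsilon$. Define vectors in $\mathbb R^N$ by
\[
G:=\big(|I|^{-1/2}\Delta_IW^j\big)_{j,I},\qquad G':=\big(|I|^{-1/2}\Delta_IX'^j\big)_{j,I},\qquad y:=(G+G')/\sqrt2 .
\]
Under $\PP_0$ the vector $y$ is standard normal. Let $L$ be the likelihood ratio of $y$, and put $\chi^2:=\E_0(L-1)^2$.

We use the Bargmann transform $\mathcal B\phi(z):=\E_0[\phi(y)\exp(z\cdot y-z\cdot z/2)]$, where $z\in\mathbb C^N$ and the dot product is bilinear. It maps Hermite polynomials to monomials. It is therefore an isometry into the $L^2$ space of the standard complex Gaussian measure, whose norm we denote by $\nb{\cdot}$. The orthogonality of monomials gives
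\begin{equation}\label{tensor}
\nb{\sum t_{a_1\dots a_q}z_{a_1}\cdots z_{a_q}}^2\le q!\sum|t_{a_1\dots a_q}|^2 .
\end{equation}
For polynomials of bounded degree, the Gaussian $L^4$ and $L^2$ norms are equivalent uniformly in the dimension \cite[Chapter 5]{Jan}. For such polynomials we thus have
\begin{equation}\label{product}
\nb{Q_1Q_2}\lesssim\nb{Q_1}\nb{Q_2}.
\end{equation}

To $z$ we attach the step function $f$ with $f^j=z_{j,I}/\sqrt{2|I|}$ on $I$, and we put
\[
F:=\tfrac12f\cdot Bf,\qquad\mu_i:=h^{-1/2}\int_{C_i}f\dd t,\qquad\theta_i:=\beta_i\int_0^HF\psi\varphi_i\dd t .
\]
Then $\int_0^HF\delta\dd t=\sum_{i=0}^k\theta_i\eta_i$. The leading term of the likelihood is the quartic form
\[
\Theta:=\frac12\sum_{i=1}^k\theta_i\,\mu_i\cdot B\mu_i+\frac12\sum_{i=0}^k\theta_i^2 .
\]
The first sum comes from the feedback, and the second from the variance of $\delta$.

Let $\mathcal P$ be the set of quadruples $p=(j,I,j',I')$ with $B^{j,j'}\ne0$ and $|I\cap I'|>0$. It has $O(N)$ elements, and
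\begin{equation}\label{F}
F=\frac14\sum_{p\in\mathcal P}B^{j,j'}z_{j,I}z_{j',I'}\,\rho_p,\qquad\rho_p:=\frac{1_{I\cap I'}}{\sqrt{|I||I'|}},\qquad\int\rho_p\dd t\le1 .
\end{equation}
So the $\theta_i$ are combinations of the same $O(N)$ monomials, with coefficients $O(1/k)$ for $i\ge1$ and $O(k^{-1/2})$ for $i=0$. By \eqref{tensor},
\begin{equation}\label{theta}
\nb{\theta_0}^2\lesssim\varepsilon,\qquad\nb{\theta_i}^2\lesssim\varepsilon/k\quad(i\ge1).
\end{equation}
Now let $d_1,\dots,d_k$ be quadratic forms in $z$, identified with their real symmetric matrices. Expanding $\theta_i^q$ over $\mathcal P^q$ and using \eqref{tensor}, we get, for $1\le q\le5$,
\begin{equation}\label{key}
\nb{\sum_{i=1}^k\theta_i^qd_i}^2\lesssim\Big(\frac\varepsilon k\Big)^q\max_{c\in[-1,1]^k}\Big|\sum_{i=1}^kc_id_i\Big|^2 .
\end{equation}

\begin{lemma}\label{chi}
On $\mathcal E$ we have $\chi^2\lesssim\nb\Theta^2+\varepsilon^2\Lambda$.
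\end{lemma}

\begin{proof}
\emph{Step 1: reduction to five terms.} For a symmetric $N\times N$ matrix $D$, let $\mathcal L_{D,m}$ be the polynomial whose transform is $(z\cdot Dz/2)^m/m!$. These polynomials are orthogonal in $m$, and by \eqref{tensor} their norms are at most $|D|^m$. If $|D|<1$, their sum $\mathcal L_D$ is the density of $N(0,\mathrm{Id}+D)$ relative to $N(0,\mathrm{Id})$.

Define $D$ by $z\cdot Dz=4\int_0^HF\delta\dd t$, and define $\tilde D$ in the same way from $\tilde\delta$. Given $W$ and $\eta_0$, the vector $G'$ has law $N(0,\mathrm{Id}+\tilde D)$ under $\PP_1$. Also $|\tilde D|^2\lesssim N\sup\tilde\delta^2\lesssim\varepsilon\log^4n$. Hence
\[
L(y)=\E\big[\mathcal L_{\tilde D}(G^\circ)\bigm|G+G^\circ=\sqrt2\,y\big],
\]
where $G^\circ$ is standard normal and independent of $(W,\eta_0)$.

Conditional expectation contracts $L^2$. So the terms with $m\ge6$ have total squared norm $\lesssim(\varepsilon\log^4n)^6\lesssim\varepsilon^2\Lambda$. In the terms with $m\le5$ we may replace $\tilde D$ by $D$: the moments of $|D|$ grow at most polynomially in $n$, so by \eqref{clip} the error is smaller than any power of $1/n$. Taking transforms, we obtain
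\begin{equation}\label{five}
\chi^2\lesssim\nb{\sum_{m=1}^5\Psi_m}^2+\varepsilon^2\Lambda,
\end{equation}
where
\[
\Psi_m:=\frac1{m!}\E\Big[\exp\Big(\int_0^Hf\cdot\mathrm dW-\frac12\int_0^Hf\cdot f\dd t\Big)\Big(\sum_{i=0}^k\theta_i\eta_i\Big)^m\Big].
\]

\emph{Step 2: cumulants.} For real $z$, the exponential factor shifts each $\xi_i$ by $\mu_i$, by the Cameron--Martin formula. For $\xi\sim N(\mu,\mathrm{Id})$ and small $x$,
\[
\log\E\exp\Big(\frac x2\,\xi\cdot B\xi\Big)=\sum_{q\ge1}x^q\Big(\frac{\operatorname{tr}B^q}{2q}+\frac12\mu\cdot B^q\mu\Big).
\]
Therefore the polynomial $\Psi_m$ is the coefficient of $x^m$ in $\exp(\sum_{q\ge1}(\kappa_q+\kappa_q')x^q)$, where $\kappa_1'=0$ and
\[
\kappa_q:=\frac12\sum_{i=1}^k\theta_i^q\,\mu_i\cdot B^q\mu_i,\qquad\kappa_2':=\frac12\sum_{i=0}^k\theta_i^2,\qquad\kappa_q':=\frac{\operatorname{tr}B^q}{2q}\sum_{i=1}^k\theta_i^q\quad(q\ge3).
\]
In particular $\Theta=\kappa_1+\kappa_2'$.

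For real $z$ we have $\sum_i|\mu_i|^2\le|z|^2$. So, for $|c_i|\le1$ and $q\le5$, the form $\sum_ic_i\,\mu_i\cdot B^q\mu_i$ has bounded operator norm, and its squared Euclidean norm is $\lesssim N$. By \eqref{product}, \eqref{theta} and \eqref{key}, the polynomials $\kappa_1$ and $\kappa_2'$ have norm $\lesssim\varepsilon$. All other $\kappa_q$ and $\kappa_q'$ with $q\le5$ have norm $\lesssim(\varepsilon^3/k)^{1/2}$.

Every product of two factors from $\{\kappa_1,\kappa_2'\}$ has degree at most four in $x$. Hence $\sum_{m=1}^5\Psi_m-\Theta-\Theta^2/2$ is a linear combination of finitely many products. Each product has either at least three factors from $\{\kappa_1,\kappa_2'\}$, or at least one other factor. By \eqref{product} and $\nb\Theta\lesssim\varepsilon$,
\[
\nb{\sum_{m=1}^5\Psi_m}^2\lesssim\nb\Theta^2+\varepsilon^6+\varepsilon^3/k .
\]
The last two terms are $\lesssim\varepsilon^2\Lambda$ by \eqref{room}. With \eqref{five}, this proves the lemma.
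\end{proof}

\subsection{Discussions on the sampling scheme, continued}

Each of the two sums in $\Theta$ has squared norm $O(\varepsilon^2)$. We show that the recursion in \eqref{delta} makes them cancel, except where observations fall close together. This gains the factor $\Lambda$.

Put $w(I):=1\wedge(h/|I|)$. Let $w_j(C)$ be the sum of $w(I)$ over the intervals of the $j$-th component that have an endpoint in the interior of the cell $C$. The following lemma is proved in Section \ref{app:geom}.

\begin{lemma}\label{geom}
If $B^{j,j'}\ne0$, then $\E\sum_{i=1}^kw_j(C_i)w_{j'}(C_i)\lesssim k\varepsilon\Lambda$. Moreover,
\[
\E\sum_{p\in\mathcal P}w(I)w(I')\lesssim\begin{cases}k\varepsilon^2&\text{in type I},\\k\varepsilon^3\log^2n&\text{in type II}.\end{cases}
\]
\end{lemma}

\begin{proposition}\label{cancel}
We have $\E[\nb\Theta^2\,1_{\mathcal E}]\lesssim\varepsilon^2\Lambda$.
\end{proposition}

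\begin{proof}
Put $d_i:=\frac12\mu_i\cdot B\mu_i-\int_{C_i}F\dd t$. Then
\begin{equation}\label{split}
\Theta=\sum_{i=1}^k\theta_id_i+\iint_{0<s<t<H}F(s)F(t)\mathcal R(s,t)\dd s\dd t,
\end{equation}
where, for $s\in C_i$,
\[
\mathcal R(s,t):=\psi(t)\Big(\beta_i\varphi_i(t)+\psi(s)\sum_{l=0}^k\beta_l^2\varphi_l(s)\varphi_l(t)\Big).
\]

\emph{The sum in \eqref{split}.} The matrix of $d_i$ has the entries
\[
\frac{B^{j,j'}}4\cdot\frac{|I\cap C_i|\,|I'\cap C_i|/h-|I\cap I'\cap C_i|}{\sqrt{|I||I'|}} .
\]
Such an entry vanishes unless both $I$ and $I'$ have an endpoint in the interior of $C_i$. So, for given $I$ and $I'$, it is nonzero for at most two values of $i$. The numerator is at most $h\wedge|I|\wedge|I'|$ in absolute value, so the squared entry is $\lesssim w(I)w(I')$. By \eqref{key}, on $\mathcal E$,
\[
\nb{\sum_{i=1}^k\theta_id_i}^2\lesssim\frac\varepsilon k\sum_{j,j':\,B^{j,j'}\ne0}\ \sum_{i=1}^kw_j(C_i)w_{j'}(C_i).
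\]
By Lemma \ref{geom}, the mean of the right side is $\lesssim\varepsilon^2\Lambda$.

\emph{The integral in \eqref{split}.} We always have $|\mathcal R|\lesssim1/k$. If $s\in C_i$ and $t>s+2h$, then $\varphi_i(t)=1$ and $\varphi_l(s)\varphi_l(t)=\varphi_l(s)$ for all $l$. Furthermore,
\[
\sum_l\beta_l^2\varphi_l(s)=\sum_{l<i}\beta_l^2+O(1/k),\qquad\psi(s)=\psi(ih)+O(k^{-3/2}).
\]
The definition of $\beta_i$ therefore gives
\[
|\mathcal R(s,t)|\lesssim k^{-2}+k^{-1}1_{\{t-s\le2h\}} .
\]
By \eqref{tensor} and \eqref{F}, the squared norm of the integral is
\[
\lesssim\frac{N^2}{k^4}+\frac1{k^2}\sum_{p,p'\in\mathcal P}t_{p,p'}^2,\qquad t_{p,p'}:=\iint_{|t-s|\le2h}\rho_p(s)\rho_{p'}(t)\dd s\dd t .
\]
Integrating first in $s$ shows that $t_{p,p'}^2\le16\,w(I)w(I')$ for $p=(j,I,j',I')$. On $\mathcal E$ the support of $\rho_p$ has length at most $n^{-1}\log^2n$, so $t_{p,p'}\ne0$ for only $O(\log^3n)$ values of $p'$. By Lemma \ref{geom}, the mean of the squared norm on $\mathcal E$ is
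\[
\lesssim\frac{\varepsilon^2}{k^2}+\frac{\varepsilon^2\log^3n}k\quad\text{in type I},\qquad
\lesssim\frac{\varepsilon^2}{k^2}+\frac{\varepsilon^3\log^5n}k\quad\text{in type II}.
\]
Both bounds are $\lesssim\varepsilon^2\Lambda$ by \eqref{room}.
\end{proof}

\subsection{Statement and a proof}

\begin{theorem}[Lower bound]\label{lower}
Assume \eqref{range}. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\Phi_n}\ \sup_{X\in\mathcal C(\alpha)}\PP\big(|\widetilde\Phi_n-\Phi|>c\,(n^{-1/2}+r_n)\big)>0,
\]
where the infimum is over all measurable functions of the observation times and the observed values.
\end{theorem}

\begin{proof}
Given $\Pi$, the vectors $y$ of the different blocks are independent in both models. By \eqref{alt}, the data are a function of these vectors, of $\Pi$, and of the independent process $W''$. The conditional second moment of the joint likelihood ratio of these vectors is $\prod(1+\chi^2)\le\exp(\sum\chi^2)$, where the product and the sum run over the blocks. By Lemma \ref{chi}, Proposition \ref{cancel} and \eqref{balance},
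\[
\E\Big[1_{\mathcal E}\sum\chi^2\Big]\lesssim\varepsilon^2\Lambda/H\asymp1 .
\]
So, for large $n$, this second moment is at most a constant $C_*$ on a set of values of $\Pi$ of probability at least $1/2$. By the Cauchy--Schwarz inequality, every event $A$ determined by the data satisfies
\begin{equation}\label{test}
\PP_1(A)\le\tfrac12+(C_*\PP_0(A))^{1/2}.
\end{equation}

Take $A:=\{|\widetilde\Phi_n-g(\Sigma_*)|>c_1r_n\}$. If $\PP_0(A)\ge1/(16C_*)$, the error exceeds $c_1r_n$ with at least this probability in the null model. Otherwise $\PP_1(A)\le3/4$, and by Lemma \ref{sep} the error exceeds $c_1r_n$ with probability at least $1/4-o(1)$ in the alternative model. This proves the bound with the rate $r_n$.

For the rate $n^{-1/2}$, choose $x$ in the interior of $\mathcal K$ and a symmetric $x'$ with $g'(x)[x']\ne0$. Compare the constant covariances $x$ and $x+n^{-1/2}x'$, with $X_0=0$ and $b=0$. The two values of $\Phi$ differ by an amount of order $n^{-1/2}$. Given $\Pi$, the normalized increments form centered Gaussian vectors, of dimension $O(n)$ on $\mathcal E$. Their covariance matrices have eigenvalues in $[1/K,K]$ and differ by $O(n^{-1/2})$ in operator norm. The likelihood ratio thus has a bounded conditional second moment on $\mathcal E$, and \eqref{test} applies again. Taking the larger of the two rates for each $n$ completes the proof.
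\end{proof}

\begin{cor}[The thresholds]
Let $0<\alpha\le1$. There are estimators whose error is of order $n^{-1/2}$ in probability, uniformly over $\mathcal C(\alpha)$, if and only if $\alpha\ge1/3$ when $g$ is of type I, and if and only if $\alpha\ge2/5$ when $g$ is of type II.
\end{cor}

\begin{proof}
The classes $\mathcal C(\alpha)$ decrease as $\alpha$ increases. At the threshold we have $r_n\lesssim n^{-1/2}$, so Theorem \ref{upper} gives sufficiency. Below the threshold, apply Theorem \ref{lower} with the exponent $\alpha\vee\frac14$, for which $\sqrt n\,r_n\to\infty$.
\end{proof}

By the same inclusion, the estimator tuned for $\alpha=2/5$ satisfies the limit theorem in Theorem \ref{upper} (ii) on every $\mathcal C(\alpha)$ with $\alpha\ge2/5$, including $\alpha\ge1/2$.

\appendix
\section{Appendices}

\subsection{A proof of Lemma \ref{geom}}\label{app:geom}

Put $u(x):=1\wedge(h/\operatorname{dist}(x,\{0,H\}))$, so that $\int_0^Hu^2\dd x\lesssim h$. Let $I_x$ run from $x$ to the next point of a given clock, or to the previous one, and be cut at the ends of the block. Its length is an exponential variable with mean of order $1/n$, truncated at a level no smaller than $\operatorname{dist}(x,\{0,H\})$. Hence
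\begin{equation}\label{wI}
\E w(I_x)\lesssim\varepsilon\log(1/\varepsilon)+u(x),\qquad\E w(I_x)^2\lesssim\varepsilon+u(x)^2 .
\end{equation}
For the interval running to the right from $x=0$, the term $u(x)$ may be replaced by $1/k\le\varepsilon$.

Consider the first claim in type II, where $(j,j')$ is asynchronous. By Mecke's formula and \eqref{wI},
\[
\E w_j(C)\lesssim\varepsilon^2\log(1/\varepsilon)+n\int_Cu\dd x .
\]
The independence of the clocks, the Cauchy--Schwarz inequality and \eqref{room} give
\[
\E\sum_iw_j(C_i)w_{j'}(C_i)\lesssim k\varepsilon^4\log^2(1/\varepsilon)+n^2h\int_0^Hu^2\dd x\lesssim k\varepsilon\Lambda+\varepsilon^2\lesssim k\varepsilon\Lambda .
\]

In type I it suffices to bound $\E\sum_iw_j(C_i)^2$. Let $\#_j$ be the number of points of $\Pi^j$ in $C$. Since $w_j(C)\le\#_j+1$, the event $\{\#_j\ge2\}$ contributes $O(\varepsilon^2)$ to $\E w_j(C)^2$. On $\{\#_j=1\}$ the sum $w_j(C)$ has two terms, and Mecke's formula bounds the contribution by a multiple of $n\int_C(\varepsilon+u^2)\dd x$. Summing over the cells gives $O(k\varepsilon^2+\varepsilon)=O(k\varepsilon\Lambda)$.

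For the second claim, fix $(j,j')$. A pair of overlapping intervals is determined by the left end $x$ of $I\cap I'$, which is $0$ or a point of $\Pi^j\cup\Pi^{j'}$. Each of $I$ and $I'$ contains the interval running to the right from $x$ for its own clock. By Mecke's formula and \eqref{wI}, the mean of $\sum w(I)w(I')$ is
\[
\lesssim\varepsilon+n\int_0^H(\varepsilon+u^2)\dd x\lesssim k\varepsilon^2+\varepsilon
\]
for a synchronous entry. For an asynchronous entry, by independence, it is
\[
\lesssim\varepsilon+n\int_0^H(\varepsilon\log(1/\varepsilon)+u)^2\dd x\lesssim k\varepsilon^3\log^2n+\varepsilon .
\]
Only asynchronous entries occur in type II, so the claim follows from \eqref{room}. \qed

\subsection{A proof of Proposition \ref{mart}}\label{app:mart}

We add the clocks, for all $n$, to the initial $\sigma$-algebra. By \eqref{class} and Kolmogorov's criterion we may take $\Sigma$ continuous. Put
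\[
y^{j,j'}_t:=\sqrt n\,\big(X^j_t-X^j_{t-\varrho^{j,j'}(t)}\big),
\]
which is bounded in every $L^p$. Consider \eqref{ito} with $T=T_m$. We have $\sqrt n\,Y^{j,j'}_t=y_t^{j,j'}$ unless $t-\varrho^{j,j'}(t)\notin T_m$, or one of the two clocks has no point in $T_m$ after $t$. The probability of this exception, integrated over $t$ and summed over $m$, is $O(1/(n\ell))$. By \eqref{pilot}, It\^o's isometry and H\"older's inequality, $\sqrt nM_n-\widetilde M^n_1\to0$ in $L^2$, where
\[
\widetilde M^n_t:=2\sum_{j,j'}\int_0^t\partial_{j,j'}g(\Sigma_s)\,y_s^{j,j'}\dd X^{j'}_s .
\]

We claim that, for every continuous process $\phi$ and every $t$,
\begin{equation}\label{lln}
\int_0^t\phi_sy_s^{j,j'}\dd s\to0,\qquad\int_0^t\phi_sy_s^{j,j'}y_s^{l,l'}\dd s\to\gamma^{j,j',l,l'}\int_0^t\phi_s\Sigma_s^{j,l}\dd s
\end{equation}
in probability. Write $\varrho:=\varrho^{j,j'}\wedge\varrho^{l,l'}$, and consider the three processes
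\[
y_s^{j,j'},\qquad y_s^{j,j'}y_s^{l,l'}-n\int_{s-\varrho(s)}^s\Sigma^{j,l}_u\dd u,\qquad n\varrho(s).
\]
Multiply them by the indicator of $\{\varrho^{j,j'}(s)\vee\varrho^{l,l'}(s)\le A/n\}$. This changes them by an amount that tends to zero in $L^2$ as $A\to\infty$, uniformly in $n$ and $s$.

For $s>A/n$, the first two truncated processes are centered given $\F_{s-A/n}\vee\sigma(\Pi)$. The third depends only on $\Pi\cap[s-A/n,s]$. Its mean does not depend on $n$ or $s$, and it tends to $\gamma^{j,j',l,l'}$ as $A\to\infty$. So each truncated process is uncorrelated at lags greater than $A/n$, and the variance of its integral tends to zero.

The integrals of the three original processes over any interval $[s,t]$ therefore converge in probability to $0$, $0$ and $\gamma^{j,j',l,l'}(t-s)$, respectively. By \eqref{class},
\[
n\int_{s-\varrho(s)}^s\Sigma_u^{j,l}\dd u-n\varrho(s)\Sigma_s^{j,l}\to0\quad\text{in }L^1,
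\]
uniformly in $s$. Approximating $\phi$ and $\phi\Sigma^{j,l}$ uniformly by step functions now gives \eqref{lln}.

From \eqref{lln} we get $\langle\widetilde M^n\rangle_t\to\int_0^tv(\Sigma_s)\dd s$ and $\langle\widetilde M^n,W\rangle_t\to0$ in probability, for every $t$. For stochastic integrals with respect to $W$, these two conditions imply stable convergence to $\int_0^\cdot v(\Sigma_s)^{1/2}\dd W^*_s$, by Jacod's theorem \cite[Theorem IX.7.3]{JS}. \qed

\begin{thebibliography}{99}
\bibitem{ANW} J. Akahori, R. Namba and A. Watanabe, The SIML method without microstructure noise, arXiv:2310.02160.
\bibitem{Back} K. Back, Insider trading in continuous time, \emph{Rev. Financ. Stud.} 5 (1992).
\bibitem{BM} L. Birg\'e and P. Massart, Estimation of integral functionals of a density, \emph{Ann. Statist.} 23 (1995).
\bibitem{Brigo} D. Brigo, Probability-free models in option pricing: statistically indistinguishable dynamics and historical vs implied volatility, arXiv:1904.01889.
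\bibitem{CL} T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011).
\bibitem{Chen} R. Y. Chen, The Fourier transform method for volatility functional inference by asynchronous observations, arXiv:1911.02205.
\bibitem{CHLRS} C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski, Statistical inference for rough volatility: minimax theory, arXiv:2210.01214.
\bibitem{ClGl} E. Cl\'ement and A. Gloter, Limit theorems in the Fourier transform method for the estimation of multivariate volatility, \emph{Stochastic Process. Appl.} 121 (2011).
\bibitem{GJR} J. Gatheral, T. Jaisson and M. Rosenbaum, Volatility is rough, \emph{Quant. Finance} 18 (2018).
\bibitem{HY05} T. Hayashi and N. Yoshida, On covariance estimation of non-synchronously observed diffusion processes, \emph{Bernoulli} 11 (2005).
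\bibitem{HY11} T. Hayashi and N. Yoshida, Nonsynchronous covariation process and limit theorems, \emph{Stochastic Process. Appl.} 121 (2011).
\bibitem{JR} J. Jacod and M. Rosenbaum, Quarticity and other functionals of volatility: efficient estimation, \emph{Ann. Statist.} 41 (2013).
\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KSK} N. Kunitomo, S. Sato and D. Kurisu, \emph{Separating Information Maximum Likelihood Method for High-Frequency Financial Data}, Springer, 2018.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LL} J. Li and Y. Liu, Efficient estimation of integrated volatility functionals under general volatility dynamics, \emph{Econometric Theory} 37 (2021).
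\bibitem{Liu} Yi Liu, Volatility of volatility and leverage under infinite-variation jumps: a square-root law, arXiv:2612.00542.
\bibitem{MM} P. Malliavin and M. E. Mancino, A Fourier transform method for nonparametric estimation of multivariate volatility, \emph{Ann. Statist.} 37 (2009).
\bibitem{MZ} P. A. Mykland and L. Zhang, Inference for continuous semimartingales observed at high frequency, \emph{Econometrica} 77 (2009).
\bibitem{Ok} R. Okamoto, Limit theorems and bias correction for the initial-noise-adjusted SIML estimator, arXiv:2611.20543.
\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, \emph{IMS Collections} 2 (2008).
\bibitem{SGWH} Y. Shen, C. Gao, D. Witten and F. Han, Optimal estimation of variance in nonparametric regression with random design, \emph{Ann. Statist.} 48 (2020).
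\end{thebibliography}

\end{document}
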